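# On Learning the Parametrization of a Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve in $\mathbb{R}^d$ can be fitted to data by learning its control points together with the parameter values of the data. Rababah, and Höllig and Koch, conjectured that polynomial curves of degree $n$ then reach the approximation order obtained by counting unknowns, which in the plane is $2n$. The difficulty is to show that a nonlinear system has a *real* solution. We prove that, in every degree and dimension, every nondegenerate curve admits the order $d\lfloor n/(d-1)\rfloor-1$, which is within $d$ of the count. In the plane this is $2n-1$, whereas the bound known for all curves was about $4n/3$. For the last order in the plane, we show that the system is variational and apply Morse theory. A generic curve has a real solution of degree $n$ unless the solutions whose degrees properly divide $n$ are split evenly between the two sides of the curve. This gives the order $2n$ in arbitrary degree, apart from the case of a tie, which we settle only in part.

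## 1 Introduction

In most learning problems the inputs are part of the data. This is not so when the object to be learned is a curve. Among the applications of vector-valued learning, Micchelli and Pontil [11, Section 6.2] list the following problem. Scalar basis functions $M_0,\dots,M_n$ and points $y_1,\dots,y_m\in\mathbb{R}^d$ are given. After fixing nominal inputs $s_j$, one seeks control points $c_\ell\in\mathbb{R}^d$ *and* a parametrization $\tau$ such that the curve $p=\sum_\ell c_\ell M_\ell$ satisfies $p(\tau(s_j))=y_j$. They do not analyze this problem, which in geometric design is called geometric interpolation. For fixed $\tau$ the components decouple and only $n+1$ points can be fitted, so any gain comes from learning the components jointly.

We ask how large the gain is when the data are nearby points of a smooth curve. For polynomials of degree $n$ there are $dm$ equations and, modulo affine changes of the parameter, $d(n+1)+m-2$ unknowns. This permits at most

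$$m_*(n,d):=n+1+\left\lfloor\frac{n-1}{d-1}\right\rfloor \tag{1.1}$$

points. Rababah [15, 16] and Höllig and Koch [6, 7] conjectured that $m_*$ is attained, as an approximation order and as a number of interpolation conditions, for generic curves. In the plane this is known for $n\le5$ [8] and, for Taylor data, for squarefree $n$ [2]. To our knowledge, the best published order valid for all curves and all degrees is $n+1+\lfloor(n+1)/(2d-1)\rfloor$ [16].

Section 2 reduces the problem to polynomial equations. In Section 3 we give an explicit parametrization of order $d\lfloor n/(d-1)\rfloor-1$, so that the predicted gain $d/(d-1)$ is asymptotically attained by every nondegenerate curve. In the plane only one order is missing, and Sections 4 and 5 are devoted to it. We show that the solutions of order $2n$ are the critical points of a single polynomial. We then prove, for generic curves, that

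$$r_n^++r_n^-\ \ge\ \Big|\sum_{e\mid n,\ e<n}(r_e^+-r_e^-)\Big|, \tag{1.2}$$

where $r_e^+$ and $r_e^-$ count the real solutions of degree $e$ on the two sides of the curve. This falls short of the full planar conjecture, because the right hand side can vanish. Section 6 contains examples, an extension to surfaces and a discussion of earlier work.

## 2 Interpolation with a free parametrization

Smooth means $C^\infty$. We write $\mathbb{N}_m:=\{1,\dots,m\}$ and denote by $[t^j]g$ the $j$-th Taylor coefficient of $g$ at zero. A space $\mathcal{M}$ of smooth functions on an open interval $I$ is *admissible* if it has dimension $n+1$, contains the constants, and has a nonzero Wronskian at some point. The main example is the space of polynomials of degree at most $n$.

**Definition 2.1** *Let $\gamma$ be a smooth regular curve in $\mathbb{R}^d$, $d\ge 2$. The space $\mathcal{M}$ has order $m$ at $\gamma(0)$ if there are $h,C>0$ with the following property. For any $s_1,\dots,s_m\in[-h,h]$, repetitions allowed, there exist $p\in\mathcal{M}^d$ and a smooth $\tau:[-h,h]\to I$ with $\tau'>0$ such that*

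$$\|\gamma(s)-p(\tau(s))\|\le C\prod_{j\in\mathbb{N}_m}|s-s_j|,\qquad |s|\le h. \tag{2.1}$$

Thus $p$ interpolates the $m$ points in the correct order and with multiplicities. If they lie on an arc of length $\delta$, the error on that arc is $O(\delta^m)$.

The definition is unaffected by affine changes of coordinates and by orientation preserving reparametrizations of $\gamma$. We may therefore assume that $\gamma(s)=(s,f(s))$, where $f$ has values in $\mathbb{R}^{d-1}$ and $f(0)=f'(0)=0$. Let $\mathcal{P}_n$ be the space of real polynomials $x(t)=\sum_{k\in\mathbb{N}_n}x_kt^k$, identified with $\mathbb{R}^n$, and set

$$F_j(x):=[t^j]f(x(t)).$$

The equations we must solve are

$$F_j(x)=0,\qquad n<j<m. \tag{2.2}$$

We call $x\in\mathcal{P}_n$ a *regular solution of order $m$* if it satisfies (2.2), $x_1\ne0$, and the derivative of $(F_j:n<j<m)$ at $x$ is onto. By the implicit function theorem, a regular solution persists under small changes of the Taylor coefficients of $f$ of degree less than $m$.

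**Lemma 2.1** *If there is a regular solution of order $m$, then every admissible space has order $m$ at $\gamma(0)$.*

PROOF. Let $x^0$ be the solution. Replacing $t$ by $-t$ if necessary, we have $x^0_1>0$. Let $y^0$ be the Taylor polynomial of degree $n$ of $f\circ x^0$, so that $f\circ x^0-y^0=O(t^m)$.

Choose $t_0\in I$ at which the Wronskian is nonzero. Then $\mathcal{M}$ has a basis $u_0,\dots,u_n$ with $u_j(t_0+t)=t^j+O(t^{n+1})$. The function $\eta^{-j}u_j(t_0+\eta t)$ extends smoothly to $\eta=0$, where it equals $t^j$. For $w=(w_0,\dots,w_n)\in(\mathbb{R}^d)^{n+1}$ put

$$(x(t),y(t)):=\sum_{j=0}^n w_j\,\eta^{-j}u_j(t_0+\eta t),$$

and let $w^0$ consist of the coefficients of $(x^0,y^0)$. For $(w,\eta)$ near $(w^0,0)$, the function $x$ has an increasing local inverse on a fixed interval around zero, which depends smoothly on $(w,\eta)$. Let $g:=f-y\circ x^{-1}$ and consider the divided differences

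$$\Phi(w,\eta,s_1,\dots,s_m):=\big([s_1,\dots,s_j]g:\ j\in\mathbb{N}_m\big).$$

This map is smooth by the Hermite–Genocchi formula. When all nodes are zero it lists the first $m$ Taylor coefficients of $g$, so it vanishes at $(w^0,0,0)$.

At this point, vary $x$ by $\xi\in\mathcal{P}_n$ and $y$ by a polynomial $\zeta$ of degree at most $n$. Since $(y^0)'/(x^0)'=f'(x^0)+O(t^{m-1})$ and $\xi(0)=0$, the variation of $g$, composed with $x^0$, is

$$f'(x^0)\,\xi-\zeta+O(t^m).$$

By regularity, $\xi$ can prescribe the coefficients of degrees $n<j<m$, and $\zeta$ can then prescribe the lower ones. Hence $\partial_w\Phi$ is onto.

Fix a small $\eta>0$. By the implicit function theorem, for all sufficiently small nodes the equation $\Phi=0$ has a solution $w$ in a fixed compact neighborhood of $w^0$. Newton's formula gives $g(s)=[s_1,\dots,s_m,s]g\cdot\prod_j(s-s_j)$, and the divided difference is uniformly bounded. Thus (2.1) holds with $p:=\sum_jw_j\eta^{-j}u_j$ and $\tau:=t_0+\eta x^{-1}$. □

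For polynomials the count (1.1) cannot be exceeded in general. Indeed, taking all nodes equal to zero in (2.1) gives a solution of (2.2), which can be rescaled so that $x_1=1$. Equations (2.2) then express $(d-1)(m-n-1)$ Taylor coefficients of $f$ as polynomials in the lower ones and in $x_2,\dots,x_n$. If $m>m_*$, this number exceeds $n-1$, so the coefficients of $f$ satisfy a nontrivial polynomial equation.

## 3 An explicit parametrization

We call $\gamma$ *nondegenerate* at $\gamma(0)$ if $\gamma'(0),\dots,\gamma^{(d)}(0)$ are linearly independent. In the plane this means nonzero curvature, and in space it means nonzero curvature and torsion.

The idea of this section is to start from a parametrization $x=t^k$. It is singular, but equations (2.2) are easy to analyze there. A truncated binomial series then removes the singularity.

**Theorem 3.1** *Let $n\ge d-1$ and $k:=\lfloor n/(d-1)\rfloor$. Every admissible space has order $dk-1$ at every nondegenerate point of a smooth curve in $\mathbb{R}^d$.*

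PROOF. In suitable affine coordinates $f=(f_2,\dots,f_d)$ with $f_i(s)=s^i+O(s^{i+1})$. We first treat the case $f_i(s)=s^i$. For $\sigma\in\mathbb{R}$ let

$$x^\sigma(t):=\sum_{\ell=0}^{k-1}\binom{1/d}{\ell}\sigma^\ell\,t^{k-\ell}. \tag{3.1}$$

For $i<d$ the power $(x^\sigma)^i$ has degree at most $(d-1)k\le n$. The polynomial $b(z):=\sum_{\ell<k}\binom{1/d}{\ell}z^\ell$ satisfies $b(z)^d=1+z+O(z^k)$, and $x^\sigma(t)=t^kb(\sigma/t)$. Therefore

$$x^\sigma(t)^d=t^{dk}+\sigma t^{dk-1}+\text{terms of degree at most }(d-1)k. \tag{3.2}$$

So $x^\sigma$ solves (2.2) with $m=dk-1$ for every $\sigma$.

Each index in (2.2) has the form $j=(d-1)k+\ell$ with $1\le\ell\le k-2$. At $\sigma=0$, the derivative of $[t^j]x^i$ in the direction $\xi\in\mathcal{P}_n$ is

$$i\,[t^j]\big(t^{(i-1)k}\xi\big)=i\,\xi_{(d-i)k+\ell}.$$

The indices $(d-i)k+\ell$ are distinct elements of $\mathbb{N}_n$. Hence the derivative is onto at $\sigma=0$, and so for all small $\sigma$. For $\sigma\ne0$, the coefficient of $t$ in $x^\sigma$ is $\binom{1/d}{k-1}\sigma^{k-1}\ne0$. Thus $x^\sigma$ is a regular solution for small $\sigma\neq 0$.

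In the general case, the Taylor coefficients of $\epsilon^{-i}f_i(\epsilon s)$ tend to those of $s^i$ as $\epsilon\to0$. For small $\epsilon>0$ these rescaled functions therefore have a regular solution $x$. Then $\epsilon x$ is a regular solution for $f$, and Lemma 2.1 applies. □

The difference $m_*-(dk-1)$ equals one if $d-1$ divides $n$, and it never exceeds $d$. We record the planar case separately.

**Corollary 3.1** *Let $n\ge2$ and let $\gamma$ be a smooth compact plane arc with nonvanishing curvature. Any $2n-1$ points on a sufficiently short subarc, of length $\delta$, are interpolated by a polynomial curve of degree at most $n$ with error $O(\delta^{2n-1})$ on that subarc. The constants depend only on $\gamma$ and $n$.*

PROOF. Cover the arc by finitely many of the neighborhoods provided by Theorem 3.1. Every sufficiently short subarc lies in one of them. □

## 4 A variational principle

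In this section and the next, $d=2$ and $m=2n$. We write $a_j:=[s^j]f$. Only $a:=(a_2,\dots,a_{2n})$ enters the computations, so we replace $f$ by its Taylor polynomial of degree $2n$. A statement holds for *generic* $a$ if it holds outside the zero set of a nonzero polynomial in $a$.

**Definition 4.1** *An osculant of degree $n$ is an $x\in\mathcal{P}_n$ with $x_1=1$ and $F_j(x)=0$ for $n<j<2n$. Its error is $F_{2n}(x)$. We denote by $r_n^+$ and $r_n^-$ the numbers of osculants of degree $n$ with positive and negative error.*

Osculants are real by definition. If $x$ is an osculant with error $c$ and $y$ is the Taylor polynomial of degree $n$ of $f\circ x$, then $f(x(t))-y(t)=ct^{2n}+O(t^{2n+1})$. So the sign of $c$ says on which side of $\gamma$ the curve $(x,y)$ lies near the point of contact.

Let $G(s):=\int_0^sf$, and define on $\mathcal{P}_n$ the polynomials

$$W(x):=[t^{2n+1}]\,G(x(t)),\qquad W_\lambda(x):=W(x)-\lambda x_1,\quad\lambda\in\mathbb{R}.$$

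**Proposition 4.1** *For $k\in\mathbb{N}_n$ we have $\partial W/\partial x_k=F_{2n+1-k}$. Consequently:*

(a) *The osculants of degree $n$ are the critical points of the restriction of $W$ to the hyperplane $x_1=1$.*

(b) *The critical points of $W_\lambda$ on $\mathcal{P}_n$ are the solutions of*

$$F_j(x)=0,\quad n<j<2n,\qquad F_{2n}(x)=\lambda, \tag{4.1}$$

*and at such a point*

$$W_\lambda(x)=-\frac{2n}{2n+1}\,\lambda x_1. \tag{4.2}$$

PROOF. The derivative of $G(x(t))$ with respect to $x_k$ is $t^kf(x(t))$. This gives the first formula, (a) and (4.1).

Replacing $x(t)$ by $x(\theta t)$ multiplies $x_k$ by $\theta^k$, $F_j$ by $\theta^j$ and $W$ by $\theta^{2n+1}$. Differentiation at $\theta=1$ gives $(2n+1)W=\sum_kkx_kF_{2n+1-k}$. Under (4.1) the right hand side is $\lambda x_1$, which proves (4.2). □

We refer to the substitution $x(t)\mapsto x(\theta t)$ as *scaling*. Let $F:=(F_{n+1},\dots,F_{2n}):\mathcal{P}_n\to\mathbb{R}^n$. Up to the order of its rows, the derivative $DF$ is the Hessian of $W_\lambda$.

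**Lemma 4.1** *For generic $a$, if $x\in\mathcal{P}_n$ is nonzero and $F_j(x)=0$ for $n<j<2n$, then $F_{2n}(x)\ne0$ and $DF(x)$ is invertible.*

PROOF. Scaling multiplies $\det DF$ by $\theta^{n^2}$. Hence the substitution $x_k=z_k^k$ turns

$$F_{n+1},\ \dots,\ F_{2n-1},\ F_{2n}\det DF$$

into $n$ homogeneous polynomials in $z\in\mathbb{C}^n$. Their resultant is a polynomial in $a$ which vanishes exactly when they have a nonzero common zero. It suffices to find one $a$ for which they have none.

Take the Taylor coefficients of the hyperbola $f(s)=(1+s)^{-1}-1+s$. Let $x\ne0$ have complex coefficients and satisfy $F_j(x)=0$ for $n<j<2n$, and put $c:=F_{2n}(x)$. Then

$$(1+x)^{-1}=v+ct^{2n}+O(t^{2n+1})$$

for a polynomial $v$ of degree at most $n$. Multiplying by $1+x$ and comparing degrees gives the identity $(1+x)v=1-ct^{2n}$. Since $1+x$ is not constant, $c\ne0$. It follows that $1+x$ and $v$ have degree exactly $n$. They are coprime, because $1-ct^{2n}$ has simple zeros.

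Suppose that $DF(x)\xi=0$. Then $\xi/(1+x)^2=w+O(t^{2n+1})$ with $\deg w\le n$. Since $\xi(0)=0$, we also have $\xi/(1+x)=\xi v+O(t^{2n+1})$. Comparing degrees again gives $\xi v=(1+x)w$. Thus $1+x$ divides $\xi$. As $\deg\xi\le n$ and $\xi(0)=0$, we conclude that $\xi=0$. □

When this resultant is nonzero, $F$ vanishes only at the origin. Set $\rho(x):=\max_k|x_k|^{1/k}$. Scaling and the compactness of $\{\rho=1\}$ give a constant $\kappa>0$, locally uniform in $a$, such that

$$\max_{n<j\le2n}|F_j(x)|^{1/j}\ge\kappa\,\rho(x),\qquad x\in\mathcal{P}_n. \tag{4.3}$$

System (4.1) also has solutions with $x_1=0$, which are of no use for interpolation. The next lemma shows that they come from osculants of lower degree.

**Lemma 4.2** *For generic $a$ and $\lambda=\pm1$, the solutions of (4.1) in $\mathcal{P}_n$ are exactly the polynomials*

$$X\big(\pm|c|^{-1/(2e)}\,t^{n/e}\big), \tag{4.4}$$

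*where $e$ divides $n$ and $X$ is an osculant of degree $e$ whose error $c$ has the sign of $\lambda$. These polynomials are distinct.*

PROOF. Substitution shows that (4.4) solves (4.1). The lowest term of (4.4) determines $e$ and the factor $\pm|c|^{-1/(2e)}$, and then $X$ is determined. So these polynomials are distinct.

For the converse, consider the open set of those $a$ for which the resultants of Lemma 4.1 are nonzero in all degrees $e\le n$. By (4.3) and the implicit function theorem, on a small ball around any point of this set the solutions of (4.1) form finitely many real analytic branches $a\mapsto x$. Fix a branch, and let $k$ be the least index for which $x_k$ is not identically zero on the ball. We show that $x$ has the form (4.4) wherever $x_k\ne0$. For $k=1$ this follows by scaling, so let $k\ge2$.

Let $y$ be the Taylor polynomial of degree $n$ of $f\circ x$. Along the branch,

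$$f(x)-y=\lambda t^{2n}+O(t^{2n+1}).$$

Let $3\le N\le2n+1$. Denote differentiation with respect to $a_{N-1}$ by a dot, and let $x'$, $y'$ be derivatives with respect to $t$. Then

$$x^{N-1}+f'(x)\dot x-\dot y=O(t^{2n+1}),\qquad f'(x)x'-y'=O(t^{2n-1}).$$

By the choice of $k$ we have $x'=O(t^{k-1})$ and $\dot x=O(t^k)$. Multiply the first relation by $x'$ and the second by $\dot x$, and subtract. This gives

$$x^{N-1}x'=\dot y\,x'-y'\,\dot x+O(t^{2n+k-1}).$$

The polynomial $\dot yx'-y'\dot x$ has degree at most $2n-1$. Integrating, we obtain

$$[t^j]\,x^N=0,\qquad 2n<j<2n+k. \tag{4.5}$$

This holds for $N=1,2$ as well, since then $\deg x^N\le2n$.

First take $N=\lceil2n/k\rceil$. The lowest term of $x^N$ has degree $Nk$, and $2n\le Nk<2n+k$. By (4.5), $k$ divides $2n$.

Next write $x=x_kt^ku(t)$ with $u(0)=1$. Suppose that $u$ has a nonzero coefficient $u_\ell$ with $k\nmid\ell$, and take the least such $\ell$. Write $\ell=qk+i$ with $0<i<k$, and put $N:=2n/k-q$, which is positive because $\ell<n$. All exponents below $\ell$ which occur in $u$ are multiples of $k$, so $[t^\ell]u^N=Nu_\ell$. Hence $[t^{2n+i}]x^N\ne0$, contradicting (4.5).

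Therefore $x(t)=X(t^k)$, where $X\in\mathcal{P}_e$, $e:=\lfloor n/k\rfloor$ and $X'(0)\ne0$. Moreover $F_j(X)=0$ for $e<j<2n/k$. If $k$ did not divide $n$, then $2n/k=2e+1$, and $X$ would contradict Lemma 4.1 in degree $e$. So $n=ke$, and scaling $X$ puts $x$ in the form (4.4).

The assertion can thus fail only on the zero sets of the resultants or, locally, on zero sets of nonzero analytic functions. So the set where it fails has measure zero. This set is semialgebraic by the Tarski–Seidenberg theorem, and hence lies in the zero set of a nonzero polynomial. □

## 5 Real osculants

We now compare $W_1$ with $W_{-1}$. They differ by a term of low order and so have the same topology at infinity. By (4.2), all their critical points with $x_1=0$ lie on one level, and therefore cannot cancel one another in homology. If the two functions have different numbers of such points, there must be further critical points, and these give osculants of degree $n$.

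We use the following standard facts of Morse theory, see [14] and [3, Chapter I]. Let $E$ be a smooth function on $\mathbb{R}^n$ with nondegenerate critical points, such that $\|\nabla E(x)\|\to\infty$ as $\|x\|\to\infty$. In particular $E$ satisfies the Palais–Smale condition. For regular values $b<b'\le\infty$, let $\beta(b,b')$ be the total dimension of $H_*(\{E\le b'\},\{E\le b\};\mathbb{Q})$. Then $\beta(b,b')$ is at most the number of critical points with values in $(b,b')$, and equality holds if all of them have the same value. Furthermore, for $b<b'<b''$, the exact sequence of a triple shows that each of $\beta(b,b')$, $\beta(b',b'')$, $\beta(b,b'')$ is at most the sum of the other two.

**Lemma 5.1** *Suppose that (4.3) holds. Then $\|\nabla W_{\pm1}(x)\|\to\infty$ as $\|x\|\to\infty$. For all sufficiently large $b$, a diffeomorphism of $\mathcal{P}_n$ maps $\{W_{-1}\le-b\}$ onto $\{W_1\le-b\}$.*

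PROOF. By (4.3), $\|\nabla W(x)\|\ge(\kappa\rho(x))^{n+1}$ whenever $\kappa\rho(x)\ge1$. This gives the first claim. Since $|x_1|\le\rho(x)$, there is an $R>0$ such that

$$\|\nabla W_\lambda(x)\|\ge1+|x_1|\qquad\text{for }\|x\|\ge R,\ |\lambda|\le1.$$

Let $\chi:\mathcal{P}_n\to[0,1]$ be smooth, zero for $\|x\|\le R$ and one for $\|x\|\ge2R$. Consider the differential equation

$$\frac{dx}{d\lambda}=\chi(x)\,x_1\,\frac{\nabla W_\lambda(x)}{\|\nabla W_\lambda(x)\|^2},\qquad-1\le\lambda\le1,$$

whose right hand side is understood to be zero for $\|x\|\le R$. This vector field is smooth and bounded, so its flow from $\lambda=-1$ to $\lambda=1$ is a diffeomorphism. Along a trajectory,

$$\frac{d}{d\lambda}W_\lambda(x(\lambda))=(\chi(x)-1)\,x_1.$$

Let $b_0$ be the maximum of $|W_\lambda(x)|$ over $\|x\|\le2R$ and $|\lambda|\le1$. The last derivative vanishes wherever $W_\lambda<-b_0$. Hence $W_\lambda$ is constant on any trajectory on which it is below $-b_0$ at some time. The second claim follows for every $b>b_0$. □

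We define

$$\Delta_n:=\sum_{e\mid n,\ e<n}(r_e^+-r_e^-).$$

**Theorem 5.1** *Let $n\ge2$. For generic $a$,*

$$r_n^++r_n^-\ge|\Delta_n|.$$

*If moreover $\Delta_n\ne0$, then every admissible space, and in particular the space of polynomials of degree at most $n$, has order $2n$ at $\gamma(0)$.*

PROOF. Let $\lambda=\pm1$, and write $r_e^\lambda$ for the corresponding number $r_e^\pm$. By Lemmas 4.1 and 5.1, the facts recalled above apply to $E=W_\lambda$. Denote the resulting dimensions by $\beta_\lambda$.

By Lemma 4.2 and (4.2), $W_\lambda$ has exactly $2r_n^\lambda$ critical points with nonzero value, and exactly

$$z_\lambda:=2\sum_{e\mid n,\ e<n}r_e^\lambda$$

critical points with value zero. Choose $\epsilon>0$ so small, and $b$ so large, that Lemma 5.1 applies and all nonzero critical values of both functions have modulus in $(\epsilon,b)$. Then

$$\beta_\lambda(-\epsilon,\epsilon)=z_\lambda,\qquad\beta_\lambda(-b,-\epsilon)+\beta_\lambda(\epsilon,\infty)\le2r_n^\lambda.$$

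Two applications of the inequality for triples give

$$|\beta_\lambda(-b,\infty)-z_\lambda|\le2r_n^\lambda.$$

By Lemma 5.1, $\beta_1(-b,\infty)=\beta_{-1}(-b,\infty)$. Consequently

$$2|\Delta_n|=|z_1-z_{-1}|\le2r_n^++2r_n^-.$$

If $\Delta_n\ne0$, there is therefore an osculant of degree $n$. It is a regular solution of order $2n$ by Lemma 4.1, and Lemma 2.1 completes the proof. □

The condition $\Delta_n\ne0$ involves much less information than the system whose solvability it guarantees. Let $q$ be the largest proper divisor of $n$. Then $\Delta_n$ depends only on $a_2,\dots,a_{2q}$, and $2q\le n$. The osculants of degree $q$ do not depend on $a_{2q}$, and the error of each is $a_{2q}$ plus a quantity independent of $a_{2q}$. The terms with $e<q$ do not involve $a_{2q}$ at all. Hence $\Delta_n$ is a nondecreasing step function of $a_{2q}$. For fixed generic $a_2,\dots,a_{2q-1}$, a tie can occur on at most one interval of values of $a_{2q}$, possibly unbounded.

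Our next result applies whether or not there is a tie, and needs no genericity.

**Theorem 5.2** *Let $n\ge2$ and fix $a_2\ne0,a_3,\dots,a_{2n-2}$. For all $a_{2n-1}$ outside a bounded interval, every admissible space has order $2n$ at $\gamma(0)$.*

PROOF. First let $f(s)=s^2+s^{2n-1}$. Take $x^\sigma$ from (3.1) with $d=2$, $k=n$ and small $\sigma\ne0$. The term $s^{2n-1}$ does not affect $F_j$ for $j<2n-1$. So for every $\theta\ne0$, the functions $F_j$ with $n<j<2n-1$ vanish at the multiple $\theta x^\sigma$, and their joint derivative there is onto. By (3.2),

$$F_{2n-1}(\theta x^\sigma)=\sigma\theta^2+(\theta x_1^\sigma)^{2n-1}.$$

Since $2n-3$ is odd, this has a simple real zero $\theta\ne0$. At that point, differentiation in the direction $x^\sigma$ annihilates the earlier equations but not the last one. Hence $\theta x^\sigma$ is a regular solution of order $2n$.

For general $f$, let $\epsilon$ be the real number with $\epsilon^{2n-3}=a_2/a_{2n-1}$. As $|a_{2n-1}|\to\infty$, the Taylor coefficients of $f(\epsilon s)/(a_2\epsilon^2)$ of degree less than $2n$ tend to those of $s^2+s^{2n-1}$. This function therefore eventually has a regular solution $x$. Then $\epsilon x$ is a regular solution for $f$, and Lemma 2.1 applies. □

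Thus the planar conjecture could fail for generic $a$ only if $\Delta_n=0$ and, in addition, $a_{2n-1}$ lies in a bounded interval determined by the lower coefficients. By [2], the degree would also have to be divisible by the square of a prime. We do not know whether such a failure occurs. Wherever the curvature is nonzero, Theorem 3.1 shows that it could cost only one order.

## 6 Further considerations

We close with two examples of Theorem 5.1, an extension of the method of Section 3 to surfaces, and an account of related work.

### 6.1 Examples

**Example 6.1:** For prime $n$ only the tangent line contributes to $\Delta_n$, so $\Delta_n=\pm1$ and there is never a tie. The first odd degree which is not squarefree is $n=9$. Normalize $a_2=1$ and $a_3=0$ by an affine map. The cubic osculants are $t+ut^2-\frac12(u^2+a_4)t^3$, where $u$ is a real root of

$$u^3-3a_4u-a_5=0,$$

and their errors are

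$$c(u)=a_6-\tfrac74a_4^2+\tfrac{21}4\,(a_4u^2+a_5u).$$

For a generic curve, nonic curves therefore interpolate any $18$ nearby points whenever $1+\sum_u\operatorname{sign}c(u)\ne0$. A single cubic equation thus certifies a real solution of eight nonlinear equations in eight unknowns.

**Example 6.2:** Let $f(s)=1-\sqrt{1-s^2}$ describe a circle. Suppose that $x\in\mathcal{P}_e$ is nonzero and $F_j(x)=0$ for $e<j<2e$. If $y$ is the Taylor polynomial of degree $e$ of $f\circ x$, comparison of degrees gives

$$x^2+(1-y)^2=1+2F_{2e}(x)\,t^{2e}.$$

The left hand side is unbounded above, so $F_{2e}(x)>0$. By scaling and compactness, this implication persists under small changes of $a_2,\dots,a_{2e}$.

Now let $n\ge 2$, and let $q$ be its largest proper divisor. If $a_2,\dots,a_{2q}$ are close to the coefficients of the circle, then $r_e^-=0$ for all proper divisors $e$, and so $\Delta_n\ge r_1^+=1$. The order $2n$ follows for generic such curves, with no restriction on the size of the remaining coefficients. When $n$ is the square of a prime, only the coefficients of degree at most $2\sqrt n$ need to be close to those of the circle.

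### 6.2 Surfaces

Micchelli and Pontil also propose learning manifolds. For surfaces in $\mathbb{R}^3$, a free parametrization again improves the order by a constant factor.

**Proposition 6.1** *Let $n\ge2$, and let $S(s)$, $s\in\mathbb{R}^2$, be a smooth regular surface in $\mathbb{R}^3$ with nonzero Gaussian curvature at $S(0)$. There are a polynomial map $p:\mathbb{R}^2\to\mathbb{R}^3$ of total degree at most $n$ and a local diffeomorphism $\tau$ such that*

$$S(s)-p(\tau(s))=O\big(\|s\|^{\,n+\lfloor n/2\rfloor+1}\big).$$

PROOF. Write the surface as the graph of $f(s)=s\cdot As+O(\|s\|^3)$, where $A$ is symmetric and invertible, and put $k:=\lfloor n/2\rfloor$. We seek a polynomial map $x:\mathbb{R}^2\to\mathbb{R}^2$ of degree at most $n$, with $x(0)=0$ and $Dx(0)$ invertible, such that $f\circ x$ has no terms of degrees $n+1,\dots,n+k$. We can then take $\tau=x^{-1}$ and $p=(x,y)$, where $y$ is the Taylor polynomial of degree $n$ of $f\circ x$.

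For $f(s)=s\cdot As$, the map $x=(t_1^k+\sigma t_1,\ t_2^k+\sigma t_2)$ solves these equations, because $f\circ x$ has degree at most $n$. At $\sigma=0$ the variations of $f\circ x$ are the polynomials $t_1^k\xi_1+t_2^k\xi_2$, where $\xi_1,\xi_2$ are arbitrary polynomials of degree at most $n$ vanishing at zero. Every monomial of degree between $n+1$ and $n+k$ has this form. So the derivative of the equations is onto at $\sigma=0$. It remains onto for small $\sigma>0$, and then $Dx(0)$ is invertible. The general case follows by applying the implicit function theorem to $\epsilon^{-2}f(\epsilon s)$, as in Theorem 3.1. □

Counting unknowns allows an order of about $\sqrt3\,n$, so here a gap remains.

### 6.3 Previous work on geometric interpolation

De Boor, Höllig and Sabin [1] showed that planar cubics reach order six where the curvature does not vanish. The general conjecture is in [6, 7, 15, 16]. Rababah obtained the order $n+1+\lfloor(n+1)/(2d-1)\rfloor$, and the order $m_*$ for a special set of curves [16]. Under the nondegeneracy assumption, Theorem 3.1 raises the gain over $n+1$ from about $n/(2d-1)$ to the asymptotically optimal $n/(d-1)$.

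Mørken and Scherer [13] formulated the problem through reparametrizations and divided differences, and Lemma 2.1 is an argument of that kind. Jaklič, Kozak, Krajnc and Žagar confirmed the planar conjecture for $n\le5$ under natural restrictions [8], and for circle-like curves in all degrees [9]. Example 6.2 differs from the latter result in leaving the higher Taylor coefficients unrestricted in size. Conics were treated by Lyche and Mørken [10] and by Floater [4]. For quadratic surfaces, the order four in Proposition 6.1 is due to Mørken [12].

The work closest to Sections 4 and 5 is that of Brysiewicz [2]. He identifies the number of complex osculants of a generic plane curve with a number of primitive necklaces. This number is odd for squarefree $n$, which yields a real osculant in those degrees. The factorization of $1-ct^{2n}$ used in Lemma 4.1 comes from this line of work [2, 10]. The solutions (4.4) also appear in his count, and we have included a direct proof that there are no others. Our argument does not rely on parity. It uses these degenerate solutions to force the existence of regular ones.

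For the hyperbola, $W$ reduces to $[t^{2n+1}]\log(1+x(t))$, the potential whose gradient gives the relations in the cohomology ring of a Grassmannian, see [5]. Deforming a function without changing its topology at infinity, as in Lemma 5.1, is a standard technique of critical point theory [3]. We are not aware of an earlier use of Proposition 4.1 for general curves, of the parametrization (3.1), or of the inequality (1.2).

## References

[1] C. de Boor, K. Höllig, and M. Sabin. High accuracy geometric Hermite interpolation. *Computer Aided Geometric Design*, 4:269–278, 1987.

[2] T. Brysiewicz. Necklaces count polynomial parametric osculants. *J. Symbolic Computation*, 103:95–107, 2021.

[3] K.-C. Chang. *Infinite Dimensional Morse Theory and Multiple Solution Problems*. Birkhäuser, Boston, 1993.

[4] M.S. Floater. An $O(h^{2n})$ Hermite approximation for conic sections. *Computer Aided Geometric Design*, 14:135–151, 1997.

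[5] D. Gepner. Fusion rings and geometry. *Comm. Math. Phys.*, 141:381–411, 1991.

[6] K. Höllig and J. Koch. Geometric Hermite interpolation. *Computer Aided Geometric Design*, 12:567–580, 1995.

[7] K. Höllig and J. Koch. Geometric Hermite interpolation with maximal order and smoothness. *Computer Aided Geometric Design*, 13:681–695, 1996.

[8] G. Jaklič, J. Kozak, M. Krajnc, and E. Žagar. On geometric interpolation by planar parametric polynomial curves. *Math. Comp.*, 76:1981–1993, 2007.

[9] G. Jaklič, J. Kozak, M. Krajnc, and E. Žagar. On geometric interpolation of circle-like curves. *Computer Aided Geometric Design*, 24:241–251, 2007.

[10] T. Lyche and K. Mørken. A metric for parametric approximation. *Curves and Surfaces in Geometric Design*, P.-J. Laurent et al. Eds., pp. 311–318, A K Peters, 1994.

[11] C.A. Micchelli and M. Pontil. On learning vector-valued functions. Research Note RN/03/08, Department of Computer Science, University College London, 2003.

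[12] K. Mørken. On geometric interpolation of parametric surfaces. *Computer Aided Geometric Design*, 22:838–848, 2005.

[13] K. Mørken and K. Scherer. A general framework for high-accuracy parametric interpolation. *Math. Comp.*, 66:237–260, 1997.

[14] R.S. Palais. Morse theory on Hilbert manifolds. *Topology*, 2:299–340, 1963.

[15] A. Rababah. Taylor theorem for planar curves. *Proc. Amer. Math. Soc.*, 119:803–810, 1993.

[16] A. Rababah. High order approximation method for curves. *Computer Aided Geometric Design*, 12:89–102, 1995.
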